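\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Persistent Monitoring on a Line under Spread and Load Margins:
A Global Approximation Scheme and Strong NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cassandras, Ding and Lin reduce single-agent persistent monitoring on a line
to the choice of switching locations, which they optimize locally. We give a
global guarantee. Suppose that uncertainty growth is spread over the mission
space and that the load is below an explicit threshold, both by a fixed
margin. Then, for every fixed $\eps>0$, a deterministic algorithm finds
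switching locations whose cost is within a factor $1+\eps$ of the optimum over
all controls. Its running time is polynomial in the number of sampling points
and in the magnitude of the data. Sensing ranges may overlap arbitrarily, and
there is no additive error or relaxation of the rates. We also prove that the
problem is strongly NP-hard under the same assumptions, even for evenly spaced
points with equal rates. Hence the dependence on $1/\eps$ cannot be polynomial
unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A mobile sensor that is responsible for more territory than it can see has to
keep moving, since what it knows about a location loses value once it leaves.
Planning this motion is the \emph{persistent monitoring} problem. It arises in
patrolling, inspection and environmental sampling, often along a road, a river
or a border, where the mission space is one-dimensional.

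We study the model of Cassandras, Ding and Lin \cite{CDL}. Each sampling point
holds a queue of uncertainty, which fills at a constant rate and is drained at
a rate that depends on the distance to the agent. The objective is the total
queue content averaged over a finite horizon. In contrast with a classical
polling system, the server works on many queues at once, and does so while it
travels.

In \cite{CDL}, a Hamiltonian analysis that sets singular arcs aside leads to
full-speed trajectories with switching locations inside the mission space.
These are tuned by Infinitesimal Perturbation Analysis (IPA). The method
finds a local minimum, and the examples in \cite{CDL} exhibit local minima
with quite different costs. Several agents and dwell times are treated in
\cite{CLD,ZYAC}. In \cite{ZYAC}, the local method is compared with a search
over visiting sequences, which does not scale. In \cite{HAC}, a finite
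parametrization is proved optimal for moving targets that are never sensed
together, and the parameters are again optimized locally. Global guarantees
exist for other objectives: \cite{SSR} uses linear programming to choose the
speed along a prescribed closed path, and \cite{YKR} gives an approximation
scheme for cyclic policies that observe random events. The related traveling
repairman problem is polynomial on a line \cite{ACPPP}, while time windows make
routing on a line NP-hard \cite{Tsi}. We are not aware of a published
approximation scheme or hardness proof for the problem of \cite{CDL}.

The contribution of this paper is to supply both. We assume, with a fixed
margin, that uncertainty growth is not concentrated in a short interval and
that the load is below a threshold. For evenly spaced points with comparable
rates, this threshold tends to the stability limit as the sensing range
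becomes small relative to the mission space. Both numerical examples of
\cite{CDL} are covered. Under these assumptions, Theorem~\ref{thm:ptas}
computes a trajectory of exactly the form used in \cite{CDL} whose cost is
within a factor $1+\eps$ of the global optimum. For fixed $\eps$, the time is
polynomial in the number of points and in the magnitude of the data, including
the horizon. Theorem~\ref{thm:hard} shows that, on the same class, neither an
exact algorithm nor a scheme polynomial in $1/\eps$ can run in such time unless
$\mathrm{P}=\mathrm{NP}$. The degree of our polynomial grows extremely fast
with $1/\eps$, so the scheme is not a practical substitute for IPA.

Some of our tools are borrowed. Geometrically growing time intervals come from
approximation schemes for minimum latency \cite{AK,Sit}, and averaging over
offsets from \cite{HM}. Short periodic schedules combined with randomization
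are used for data broadcast in \cite{KSY}. Optimizing over a fixed path by
linear programming is in the spirit of \cite{SSR}. The new ingredients are a
uniform bound on the sensitivity of the optimal cost to the growth rates, and a
rearrangement into periodic pieces whose period does not depend on the number
of queues.

Section~\ref{sec:form} states the problem and the assumptions.
Section~\ref{sec:sol} develops the approximation scheme, and
Section~\ref{sec:hard} proves hardness. Section~\ref{sec:ext} records two
extensions, and Section~\ref{sec:concl} lists what remains open.

\section{Persistent Monitoring Problem Formulation}\label{sec:form}

The agent has position $s(t)\in[0,L]$, with $s(0)=0$ and $\dot s=u$,
$|u|\le1$. Its sensing range is $r$, and it detects events at the sampling
point $\alpha_i\in[0,L]$, $i=1,\dots,M$, with probability
\[
p_i(s)=\bigl(1-|s-\alpha_i|/r\bigr)^+ .
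\]
Given $R_i(0)\ge0$ and $B_i>A_i>0$, the uncertainty at $\alpha_i$ obeys
\begin{equation}\label{eq:dyn}
\dot R_i=\begin{cases}
0&\text{if }R_i=0,\ A_i<B_ip_i(s),\\
A_i-B_ip_i(s)&\text{otherwise.}\end{cases}
\end{equation}
The problem of \cite{CDL} is
\begin{equation}\label{eq:P1}
\textbf{Problem P1:}\quad \min_{u}\ J=\frac1T\int_0^T\sum_{i=1}^MR_i(t)\,dt .
\end{equation}
Call $X_i(t',t)=\int_{t'}^t\bigl(A_i-B_ip_i(s)\bigr)$ the \emph{increment} of
queue $i$ over $[t',t]$. The solution of \eqref{eq:dyn} is
\begin{equation}\label{eq:refl}
R_i(t)=\max\Bigl\{R_i(0)+X_i(0,t),\ \max_{0\le t'\le t}X_i(t',t)\Bigr\}.
\end{equation}
Thus $J$ is continuous in $s$ for the uniform norm, and the minimum $J^\star$
is attained by the Arzel\`a--Ascoli theorem. For
$\theta=[\theta_1,\dots,\theta_N]$, let $J(\theta)$ be the cost of moving at
full speed and reversing direction at $\theta_1,\dots,\theta_N$ in turn.

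For a measure $\mu$ on $[0,L]$, let $S_i(\mu)=B_i\int p_i\,d\mu$. This is the
\emph{service} offered to queue $i$ when $\mu$ describes the time spent at each
location. The $p_i$ are piecewise linear. Hence a measure on a closed interval
can be moved to its end points and to the points $\alpha_i,\alpha_i\pm r$ in
it, without changing its mass or any $S_i$. An agent that passes over the whole
interval can therefore \emph{dwell according to} $\mu$ by making finitely many
stops. The \emph{load} is
\[
\rho=\min\{\mu([0,L]):\ S_i(\mu)\ge A_i\text{ for all }i\}.
\]
If $\rho>1$, no control keeps the queues bounded as $T\to\infty$. We always
have $\rho\le\sum_iA_i/B_i$, and $\rho$ can be far smaller when sensing ranges
overlap.

We say that an instance has \emph{margin} $\sigma\in(0,1)$ if, for some
integer $n\ge2$, the following hold.

\smallskip
\noindent\textbf{(A1) Spread.} $nr\ge\sigma L$, and for every closed interval
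of length $(n+2)r$, the rates $A_i$ of the points outside it add up to at least
$\sigma\sum_iA_i$.

\noindent\textbf{(A2) Load.} $\rho\le(1-\sigma)(1-1/n)$.

\begin{remark}\label{rem:even}
Let $M\ge10$ points be evenly spaced over $[0,L]$, with $L\ge5r$ and
$\max A_i\le c\min A_i$. Take the largest $n$ with $(n+2)r\le4L/5$. Then
$n\ge2$, $nr\ge L/4$, and every interval in (A1) misses at least $M/10$ points.
So (A1) holds for $\sigma\le1/(10c)$, and $1-1/n=1-O(r/L)$. The two examples of
\cite{CDL} have $c=1$ and $\rho\le0.34$, so both have margin $1/10$.
\end{remark}

All data are rational. We write $Q\ge2$ for the largest of $M$ and their
numerators and denominators. Time polynomial in $Q$ is polynomial time for data
written in unary. Note that a vector $\theta$ already has at least $T/L-1$
entries.

\section{Globally Near-Optimal Solution}\label{sec:sol}

We first show that the growth rates can be raised slightly at little cost. We
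then spend this surplus in two ways: to round the turning points to a grid, and
to make their sequence piecewise periodic. Only polynomially many sequences
remain, and the best stops along each are found by linear programming.

In this section we rescale space, time and uncertainty so that $L=1$ and
$\sum_iA_i=1$. We write $W=\sum_iR_i$, $C=TJ$, $C^\star=TJ^\star$ and
$T_1=\min(T,1)$. The instance has margin $\sigma$, and constants in $O(\cdot)$
depend only on $\sigma$. We take $m=1/\eps\ge4$ to be an integer and aim at the
factor $1+O(\eps)$.

Two estimates are used repeatedly. First,
\begin{equation}\label{eq:lip}
W(t)\le W(t')+(t-t')\qquad(t'\le t).
\end{equation}
Second, in the last $\min(t,nr)$ time units before $t$, the agent stays in an
interval of length $nr$. By (A1), $W(t)\ge\sigma\min(t,nr)$, and so
\begin{equation}\label{eq:lb}
C^\star\ge\sigma^2TT_1/2 .
\end{equation}

\subsection{Sensitivity to the growth rates}

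Since $\rho<1$, an occasional tour of $[0,1]$ can absorb a small additional
inflow. However, each tour leaves behind an uncertainty of order one, and this
must be removed while the agent follows its original trajectory. That
trajectory may sense the outermost points only from a distance. The next
proposition shows that spare capacity is nevertheless available inside any
long interval that the agent traverses.

\begin{proposition}\label{prop:local}
Let $I=[a,b]\subset[0,1]$ with $b-a\ge nr$. Let $\mu$ be a probability measure
on $I$ with $\mu(dx)\ge dx/H$ on $I$, and put $d_i=S_i(\mu)$. If
$0<\kappa\le c_0\sigma^3(r/H)^2$, where $c_0\in(0,1)$ is an absolute constant,
then some probability measure $\nu$ on $I$ satisfies, for all $i$,
\[
S_i(\nu)\ge(1-\kappa)d_i+\kappa(1+\sigma/2)\min(A_i,2d_i).
\]
\end{proposition}

\begin{proof}
In this proof we measure lengths and $H$ in units of $r$, so that $r=1$ and
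$n\le H$. All implied constants are absolute. Discard the points with $d_i=0$.
The others are at distance less than $1$ from $I$.

Suppose that $\nu$ does not exist. A separating hyperplane gives $\beta_i\ge0$
such that $f=\sum_i\beta_ip_i$ has $\max_If=1$ and
\[
1<(1-\kappa)\int f\,d\mu+\kappa(1+\sigma/2)Y,
\]
where $Y=\sum_i\beta_i\min(A_i,2d_i)/B_i$. As $\int f\,d\mu\le1$,
\begin{equation}\label{eq:Y}
(1+\sigma/2)Y>1 .
\end{equation}
As $Y\le2\int f\,d\mu$, we also get $(1+2\kappa)\int f\,d\mu>1$. Hence $f$ is
nearly constant on $I$:
\begin{equation}\label{eq:flat}
\int_I(1-f)\,dx\le e:=2\kappa H .
\end{equation}
Write $\beta(E)=\sum_{\alpha_i\in E}\beta_i$. Then
$\beta([b-2,b])\le f(b-2)+f(b-1)+f(b)\le3$. Fix $\delta\in(0,1/2]$, and call a
point \emph{remote} if its distance from $I$ exceeds $1-\delta$.

\emph{Remote points.} By \eqref{eq:flat}, $f(x)\ge1-e/\delta$ for some
$x\in[b-2\delta,b-\delta]$. The remote points to the right of $I$ contribute
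nothing to $f(x)$. Between $x$ and $b$, only the terms with
$\alpha_i\in[b-2,b]$ can decrease, and they lose at most $6\delta$ in total.
Since $f(b)\le1$, the remote points on the right contribute at most
$6\delta+e/\delta$ to $f$ at $b$, and hence anywhere on $I$. The left side is
symmetric. So remote points contribute $O(\delta+e/\delta)$ to $Y$.

\emph{Other points.} Let $f_0$ be their part of $f$. By the definition of
$\rho$, they contribute at most $\rho\max f_0$ to $Y$. On $I$ we have
$f_0\le1$, and $f_0$ is nonincreasing beyond $b+1$. By symmetry it suffices to
bound $f_0(z)$ for $z\in(b,b+1]$.

Let $\psi(x)=(1-|x-z|)^+$. Mollify $(\psi-\delta^2/2)^+$ at radius
$\delta^2/2$, and cut the result off smoothly between $b+1-\delta$ and $b+1$.
This gives a smooth $\phi$, supported in $[b-1,b+1]$, with $0\le\phi\le\psi$,
$|\phi''|=O(\delta^{-2})$, and $\phi\ge\psi-\delta^2$ up to $b+1-\delta$. Put
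$G_k=\sum_i\beta_i\phi(\alpha_i+k)$. From $f(b)\le1$ we get
$\beta((b,b+1-\delta])\le1/\delta$. Therefore
\[
f_0(z)\le G_0+O(\delta),\quad G_1\le f(z-1)\le1,\quad G_n\ge0 .
\]
The second derivative of $p_i$ consists of masses $1,-2,1$ at
$\alpha_i-1,\alpha_i,\alpha_i+1$. Also $\int\phi''=0$. Thus
\[
G_{k-1}-2G_k+G_{k+1}=\int\phi''(x+k)\bigl(f(x)-1\bigr)\,dx .
\]
For $1\le k\le n-1$ the integrand is supported in $I$, so the integral is
$O(e/\delta^2)$ by \eqref{eq:flat}. Hence
$G_0-G_1\le G_k-G_{k+1}+O(ne/\delta^2)$ for these $k$. Averaging over them
gives $G_0\le n/(n-1)+O(ne/\delta^2)$.

By (A2) we conclude that $Y\le1-\sigma+O(\delta+\kappa H^2/\delta^2)$. Take
$\delta$ to be a small multiple of $\sigma$, and then $c_0$ small. Then
$Y\le1-\sigma/2$, which contradicts \eqref{eq:Y}.
\end{proof}

We now combine rare tours with frequent short stops. Let $T'=(1+4\eps)T$.

\begin{proposition}\label{prop:sens}
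There is $\eta\in(0,\eps]$, computable from $\eps$ and $\sigma$ and with
$1/\eta$ an integer, with the following property. When each $A_i$ is replaced
by $(1+\eta)^2A_i$, some trajectory $\tilde s$ has total uncertainty $\tilde W$
satisfying $\int_0^{T'}\tilde W\le(1+O(\eps))C^\star$.
\end{proposition}

\begin{proof}
By \eqref{eq:refl}, slowing a trajectory by the factor $1+4\eps$ multiplies its
integrated uncertainty by at most $(1+4\eps)^2$. So it suffices to treat the
horizon $T$. Put
\[
H=\eps^{-2},\quad r_0=\sigma\eps/32,\quad \kappa_0=c_0\sigma^3(r_0/H)^2,
\]
and choose $\eta$ with $(1+\eta)^2-1\le\sigma\kappa_0\eps/(8H)$. Let $s^\star$
be optimal for the original rates. Stars refer to this trajectory and these
rates. If $T\le2H$, then $s^\star$ itself works, since the higher rates add
$O(\eps T^2/H)=O(\eps)C^\star$ by \eqref{eq:lb}. Assume $T>2H$, so that
$T=O(C^\star)$.

\textbf{Windows.} Window $k$ is $[kH,(k+1)H]$. We modify the windows with
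$k\ge1$ that are contained in $[0,T]$. Let $I_k$ be the range of $s^\star$ in
such a window, $\mu_k$ its normalized occupation measure, and
$d_{ik}=S_i(\mu_k)$. The speed limit gives $\mu_k(dx)\ge dx/H$ on $I_k$. Call
$(i,k)$ \emph{bad} if $|I_k|<nr$ or $d_{ik}<A_i/2$, and \emph{good} otherwise.
In the first case, the window contributes at least $\sigma H^2/2$ to $C^\star$
by (A1). In the second, $R_i^\star(kH+t)\ge A_i(t-H/2)$ for $0\le t\le H$, so
queue $i$ contributes at least $A_iH^2/8$. Hence
\begin{equation}\label{eq:bad}
\sum_{(i,k)\text{ bad}}A_i=O(C^\star/H^2).
\end{equation}

Let $\kappa=\kappa_0$ if $r\ge r_0$ and $\kappa=1$ otherwise, and put
$\lambda=\kappa\eps$. We insert $\eps$ time units into window $k$, during which
queue $i$ receives service at least
\begin{equation}\label{eq:ins}
\eps(1-\kappa)d_{ik}+\lambda(1+\sigma/2)A_i\one[(i,k)\text{ good}].
\end{equation}
If $|I_k|<nr$, dwell according to $\eps\mu_k$. If $|I_k|\ge nr$ and $r\ge r_0$,
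dwell according to $\eps\nu$ from Prop.~\ref{prop:local}. For the remaining
case, (A2) gives a probability measure $\mu^\circ$ with
$S_i(\mu^\circ)\ge A_i/(1-\sigma)$. Add detours that extend $I_k$ by $2r$ on
each side, within $[0,1]$. They take time at most $8r\le\sigma\eps/4$. Dwell
according to $(1-\sigma/4)\eps\mu^\circ$ restricted to the extended range, and
wait for any unused time. For a good pair, $p_i$ vanishes on the rest of
$[0,1]$, so \eqref{eq:ins} holds.

The \emph{extra increment} of a window is its new increment, at the higher
rates, minus its original one. The higher rates add at most
$\sigma\lambda A_i/4$. By \eqref{eq:ins}, the extra increment of a modified
window is at most
\begin{multline}\label{eq:extra}
\frac{\eps(1-\kappa)}{H}X_i^\star\bigl(kH,(k+1)H\bigr)\\
+\lambda A_i\Bigl(2\cdot\one[(i,k)\text{ bad}]-\frac\sigma4\Bigr).
\end{multline}
For any part of any window, it is at most $2\eps A_i$.

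\textbf{Tours.} Group the modified windows into \emph{runs} of
$N_1=\lfloor m/\lambda\rfloor$ windows, and insert $m$ tours after each
complete run. A tour lasts $g=8/\sigma$. It is a round trip over $[0,1]$ with
stops according to $(g-2)\mu^\circ$. Its service is at least
$(g-2)(1+\sigma)A_i\ge(g+4)A_i$, and its inflow is at most $(g+1)A_i$. So the
$m$ tours have increment at most $-2mA_i\le-2\lambda N_1A_i$. This offsets the
second terms of \eqref{eq:extra} over any part of the preceding run. Part of a
single tour has increment at most $2gA_i$.

\textbf{Queue contents.} For a time $t$ of the new trajectory, let $t^o$ be the
corresponding time of $s^\star$. Let $t^-$ be the end, in the time of
$s^\star$, of the last completed modified window. Apply \eqref{eq:refl} to an
interval ending at $t$. Its original increment, with the initial condition if
applicable, is at most $R_i^\star(t^o)$. The first terms of \eqref{eq:extra}
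over its complete modified windows add up to at most
$(\eps/H)R_i^\star(t^-)$. (This term is absent if $t^-$ is undefined.) The
interval meets at most two other windows. Therefore
\begin{equation}\label{eq:Rt}
\tilde R_i(t)\le R_i^\star(t^o)+\frac\eps HR_i^\star(t^-)+4\eps A_i+A_iZ_i(t),
\end{equation}
where $Z_i$ accounts for the tours and the second terms of \eqref{eq:extra}.
During tours we may take $Z_i=O(m)$. In the $j$th window of a run, everything
before that run contributes at most $2g$, so we may take
\[
Z_i=\bigl(2g-(j-1)\sigma\lambda/4\bigr)^++2\lambda n_i .
\]
Here $n_i$ counts the bad pairs $(i,k)$ in the run. The first term is absent in
the first run, and $Z_i=0$ in window $0$. A final incomplete window is counted
as the next window of its run.

\textbf{Integration.} Let $\bar W_k$ be the mean of $W^\star$ over a complete
window $k$, so that $\sum_k\bar W_k\le C^\star/H$. By \eqref{eq:lip},
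$W^\star\le\bar W_{k-1}+2H$ on window $k$. Summed over $i$, the first term of
\eqref{eq:Rt} thus integrates to at most
\[
C^\star+(\eps+mg)C^\star/H+2T(\eps+mg/N_1)=(1+O(\eps))C^\star .
\]
Each value of $t^-$ persists for time $O(H)$, so the second term gives
$O(\eps)\sum_k(\bar W_k+H)=O(\eps)C^\star$. The third gives $O(\eps T)$.

There are at most $T/(HN_1)$ groups of tours. In the integral of $Z_i$, each
group contributes $O(m^2)$, and the first term of $Z_i$ in the following run
contributes $O(H/\lambda)$. Together these give $O(\eps T)$. Finally, a bad pair
contributes $2\lambda A_i$ for time $O(HN_1)$. By \eqref{eq:bad}, all bad pairs
give $O(mC^\star/H)=O(\eps)C^\star$.
\end{proof}

\subsection{Reduction to linear programming}

A large initial uncertainty may be removed very quickly, so the first time
steps have to be short. Put
\[
\tau_1=\frac{\eps T_1^2}{1+W(0)},\qquad
\tau_j=\min\{\tau_1(1+\eps)^{j-1},\eps\},
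\]
and $t_j=\tau_1+\dots+\tau_j$. Let $j_T$ be the first index with $t_j\ge T$.
Since $\tau_j\le\tau_1+\eps t_{j-1}$, we have $t_{j_T}\le T'$, and
$\tau_j=O(\eps T_1)$ whenever $t_j\le T'$. Let $\Gamma_j$ consist of the point
$1$ and the multiples of $\eta\tau_j/6$ in $[0,\min(1,3\tau_j/\eps)]$. It has
$O(1/(\eps\eta))$ elements.

A \emph{plan} is a sequence of steps, where step $j$ lasts $(1+\eta)\tau_j$.
The \emph{route} of step $j$ starts where the previous route ended (at $0$ if
$j=1$) and visits three waypoints in $\Gamma_j$ at full speed. Its length must
be at most $(1+\eta)\tau_j$. The remaining time is spent in stops along the
route. If $S_{ij}$ is the service of queue $i$ in step $j$, define
$x_{i0}=R_i(0)$ and
\begin{align}
x_{ij}&=\bigl(x_{i,j-1}+(1+\eta)\tau_jA_i-S_{ij}\bigr)^+,\label{eq:x}\\
\hat C&=(1+\eta)\sum_{j\le j_T}\tau_j\sum_ix_{i,j-1}.\nonumber
\end{align}
Let $q_{ij}\ge x_{ij}$ be defined by the same recursion, with $(1+\eta)^2$ in
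place of $1+\eta$.

\begin{proposition}\label{prop:lp}
(a) Every plan has $C\le\hat C+O(\eps)C^\star$. For fixed routes, minimizing
$\hat C$ is a linear program with $O(Mj_T)$ variables and constraints.

(b) There is a plan, defined for all $j$ with $t_j\le T'$, such that
\[
\sum_{j:\,t_j\le T'}\tau_j\sum_iq_{i,j-1}\le(1+O(\eps))C^\star .
\]
\end{proposition}

\begin{proof}
(a) An interval ending in step $j$ consists of complete steps and at most two
partial ones. The $\tau_j$ are nondecreasing, so \eqref{eq:refl} gives
$R_i\le x_{i,j-1}+2(1+\eta)\tau_jA_i$ during step $j$. Integrate and use
\eqref{eq:lb}. For fixed routes, $S_{ij}$ is affine in the stopping times at
$O(M)$ locations. We may replace \eqref{eq:x} by the two corresponding linear
lower bounds on $x_{ij}$.

(b) Let $\mu$ be the occupation measure of $\tilde s$ on $[t_{j-1},t_j]$. Take
the starting point, the two extreme points in the order visited, and the end
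point. Then $\mu$ dominates the occupation measure of the full-speed path
through these four points. Round the last three to $\Gamma_j$, rounding the
extreme points outward. This is possible because $t_j\le\tau_j(1+1/\eps)$ as
long as $\tau_j<\eps$. The starting point was rounded in the previous step.

Each of the four points moves by at most $\eta\tau_j/6$. So the occupation
measure $\mu'$ of the rounded route exceeds $\mu$ by a measure of mass at most
$\eta\tau_j$. Dwell according to $(\mu-\mu')^+$, and wait for any unused time.
The step fits into $(1+\eta)\tau_j$, and $S_{ij}\ge S_i(\mu)$. By induction,
$q_{ij}\le\tilde R_i(t_j)$. The sum in (b) is therefore at most
\[
\tau_1W(0)+(1+\eps)\sum_{j:\,t_j\le T'}\tau_j\tilde W(t_j).
\]
As in \eqref{eq:lip}, $\tilde W(t_j)$ exceeds the mean of $\tilde W$ on
$[t_{j-1},t_j]$ by $O(\tau_j)$ at most. Prop.~\ref{prop:sens} and \eqref{eq:lb}
finish the proof.
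\end{proof}

\subsection{Periodic route sequences}

The number of route sequences is exponential in $T$. To reduce it, we cut the
plan of Prop.~\ref{prop:lp}(b) into blocks, average the blocks that have the
same routes, and repeat the averaged blocks in a random order. The following
consequence of classical results controls the effect of that order.

\begin{proposition}\label{prop:perm}
Let $a>0$, and consider a finite list of real numbers with mean at most $a/2$
and mean square $V$. Order the list uniformly at random, subtract $a$ from each
entry, and repeat it periodically. Then the partial sums $\Sigma_l$ satisfy
$\E\max_{l\ge0}\Sigma_l\le V/a$.
\end{proposition}

\begin{proof}
Let $P$ be the length of the list. A period has negative sum, so the maximum is
attained at some $l\le P$. For exchangeable summands, Kac's identity
\cite{Kac,Spi} states that
$\E\max_{0\le l\le P}\Sigma_l=\sum_{l=1}^P\E\Sigma_l^+/l$. The expectation of a
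continuous convex function of $\Sigma_l$ does not decrease if we sample with
replacement instead \cite[Thm.~4]{Hoe}. So the expected maximum is at most that
for independent samples. For independent, identically distributed summands $X$
with $\E X<0$, it is at most $\operatorname{Var}X/(2|\E X|)$ \cite{Kin}.
\end{proof}

\begin{proposition}\label{prop:family}
For fixed $\eps$ and $\sigma$, one can list in time polynomial in $Q$ a family
$\mathcal F$ of route sequences, one of which carries a plan with
$\hat C\le(1+O(\eps))C^\star$.
\end{proposition}

\begin{proof}
Start from the plan of Prop.~\ref{prop:lp}(b). There are $O(\eps^{-1}\log Q)$
steps with $\tau_j<\eps$, and we leave them unchanged. Renumber the others
$1,\dots,U$, where the first $U_0$ are those up to step $j_T$. They share one
grid $\Gamma$. Measure queue $i$ in units of $(1+\eta)\eps A_i$. The inflow per
step is then $1$ for $x$ and $1+\eta$ for $q$. Put
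\[
\Phi=\sum_iA_i\sum_{0\le j<U}q_{ij}.
\]

\textbf{Constants.} For a block length $K$, define
\[
D=|\Gamma|^{3K+1},\ \ P=\frac{48DK}{\eta},\ \
\Lambda=\frac{KP}{\eps},\ \ k_*=\frac{2\Lambda^2}{\eps\eta}.
\]
Consider $1/(\eps\eta)$ candidates for $K$. The first is $(\eps\eta)^{-2}$, and
each $K$ is followed by $(2\Lambda)^2$. The bands
$\mathcal B=(\sqrt K,2\Lambda]$ of different candidates are disjoint, so we can
fix a candidate with
\begin{equation}\label{eq:gap}
\sum_iA_i\sum_{0\le j<U}q_{ij}\one[q_{ij}\in\mathcal B]\le\eps\eta\,\Phi .
\end{equation}
Suppose that $U_0$ is at most the largest value of $(k_*K)^2$ among the
candidates. Then there are only polynomially many route sequences, and we list
them all. From now on assume that $U_0$ is larger. Then $T\ge1$ and
$U\ge(1+4\eps)U_0-3$. It suffices to find a listed plan with
\begin{equation}\label{eq:goal}
\sum_iA_i\sum_{0\le j<U_0}x_{ij}\le(1+O(\eps))\Phi+O(U),
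\end{equation}
because the last term adds $O(\eps^2U)=O(\eps)C^\star$ to $\hat C$.

\textbf{Rearrangement.} Choose $o\in\{0,\dots,K-1\}$ and $\xi\in[0,1)$
uniformly and independently. \emph{Block} $k$ consists of the $K$ steps ending
with step $o+kK$. Its \emph{type} is its sequence of routes, so there are at
most $D$ types. Let $k_e=\lceil k_*(1+\eps)^{e+\xi}\rceil$. The \emph{prefix},
up to the end of block $k_0$, is left unchanged. \emph{Epoch} $e\ge1$ consists
of blocks $k_{e-1}+1,\dots,k_e$. We stop at the first epoch that reaches step
$U_0$. It ends by step $(1+\eps)U_0+K<U$.

An epoch has $b\ge\Lambda^2/\eta$ blocks. Put $h=\lceil b/P\rceil$, so that
$h\ge1/\eps$. Add \emph{dummy} copies of blocks until the number of each type
is a multiple of $h$. At most $Dh\le\eta b/(24K)$ are needed. Divide the blocks
into groups of $h$ blocks of the same type. There are at most $P+D\le2P$
groups. For each group, form one block by averaging the stopping times of its
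members, step by step. This also averages the services.

Put the averaged blocks in a uniformly random order, and repeat this
\emph{period} $h$ times. Before each block insert $m$ \emph{connecting} steps,
which move straight to its starting point, by $\eps$ per step, and then wait. A
block together with its connecting steps is a \emph{slot}. The new plan has at
least $U_0$ steps with $\tau_j=\eps$, and we truncate it there.

\textbf{Size of the family.} The new routes are determined by $K$, $o$, the
sequence $(k_e)$, the routes up to the end of the prefix, and a list of at most
$2P$ types for each epoch. There are $O(\eps^{-1}\log U_0)$ epochs, and
$U_0\le T/\eps+1$. Each $k_e$ is monotone in $\xi$ and takes $O(U_0)$ values,
so there are $O(\eps^{-1}U_0\log U_0)$ sequences $(k_e)$. For fixed $\eps$ and
$\sigma$, the other data amount to a number of choices logarithmic in $Q$, each
among a bounded number of options. Let $\mathcal F$ contain all admissible
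results.

\textbf{Queue contents.} Fix $i$ and drop it from the notation. Put
$y_k=q_{o+kK}$, and split $q=v(q)+w(q)$, where
\[
v(q)=\min(q,\Lambda),\qquad w(q)=(q-\Lambda)^+ .
\]
For block $k$, let $\Delta v=v(y_k)-v(y_{k-1})$, and define $\Delta w$
likewise. Both are at most $2K$. With inflow $1+\eta$, the increment of the
block is at most $\Delta v+\Delta w$. Let $\gamma_j$ be the content after $j$
steps of the block when it starts empty, again with inflow $1+\eta$. Then
$\gamma_j\le\min(q,2K)\le v(q)$, with $q$ taken at that step. For a dummy we use
the upper bounds $\gamma_j=\Delta v=2K$ and set $\Delta w=0$. For a slot, these
symbols denote averages over the group.

Let $w'$ and $w''$ be the values of $w(y_k)$ at the two ends of an epoch. The
$\Delta w$ of one period add up to $(w''-w')/h$. Let $\varphi\le4KP$ be the sum
of their positive parts. Consider $w(y_{k_0})$ plus the sum of $\Delta w$ over
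all slots completed so far. At the start of period $l=0,\dots,h-1$, it equals
\[
\omega=w'+(l/h)(w''-w')\ge0 .
\]
It is also nonnegative at the end of that period. During the period it
therefore lies in $[-\varphi,\omega+\varphi]$.

The mean of $\Delta v$ over a period is at most
$\Lambda/b+\eta/12\le\eta K/8$. So $\Delta v-\eta K/4$ has negative sum over a
period. For a slot, let $F\ge0$ be the largest sum of $\Delta v-\eta K/4$ over
consecutive slots immediately before it in the periodic order.

We bound $x$ by the discrete form of \eqref{eq:refl}, ignoring all service in
connecting steps. Consider an interval of $\ell$ steps that ends at step $j$ of
the block of slot $a$. If it ends in a connecting step, read $\gamma_j(a)$ as
$0$. If the interval lies inside that block, its increment is at most
$\gamma_j(a)$. Otherwise we may assume that it reaches back at least to the
beginning of slot $a$. If it begins in, or at the end of, slot $a'<a$, its
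increment with inflow $1$ is at most
\begin{equation}\label{eq:int}
\gamma_K(a')+\sum(\Delta v+\Delta w)+\gamma_j(a)+4m-\eta\ell/2 ,
\end{equation}
where the sum is over the slots strictly between. Indeed, with inflow $1+\eta$
the connecting steps add at most $2m(\ell/K+2)\le4m+\eta\ell/2$, and lowering
the inflow to $1$ subtracts $\eta\ell$.

If $a'$ is in the current epoch, \eqref{eq:int} is at most
\[
\gamma_j(a)+\omega+2\varphi+F(a)+\bigl(\gamma_K(a')+4m-\eta\ell/4\bigr).
\]
If $a'$ is in an earlier epoch, the sum covers complete periods and at most two
incomplete ones. As $KP\le\Lambda$, \eqref{eq:int} is then at most
$\gamma_j(a)+\omega+O(\Lambda)-\eta\ell/4$. This last bound also covers the
content carried over from the prefix, which is at most
$y_{k_0}\le\Lambda+w(y_{k_0})$, with $\ell$ counted from the end of the prefix.
Consequently
\begin{align}
x\le{}&\gamma_j(a)+\omega+2\varphi+F(a)
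+\bigl(O(\Lambda)-\eta\ell_0/4\bigr)^+\nonumber\\
&+\sum_{a'}\bigl(\gamma_K(a')+4m-\eta\ell_{a'}/4\bigr)^+ .\label{eq:xb}
\end{align}
Here $a'$ ranges over the earlier slots of the epoch, $\ell_{a'}$ counts the
steps since the end of $a'$, and $\ell_0$ those since the start of the epoch.

\textbf{Sum over an epoch.} Each average of $h$ blocks is used $h$ times. So
the terms $\gamma_j$ in \eqref{eq:xb} add up to at most $\sum_jv(q_j)+O(Kb)$,
where $j$ ranges over the original steps of the epoch. The terms $\omega$ add
up to at most $(1+O(\eps))Kb(w'+w'')/2$. The terms with $\ell_0$ give
$O(\Lambda^2/\eta)=O(b)$. A block with $\Delta w>0$ has $y_k>\Lambda$, so
$\varphi\le2K\sum_ky_k/(h\Lambda)$. The terms $\varphi$ thus give
$O(\eps K)\sum_ky_k$.

We apply Prop.~\ref{prop:perm} to $F$, with $\eta K/4$ as the subtracted
constant, and sum the last line of \eqref{eq:xb} directly. By Jensen's
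inequality within groups, these two terms have expected total
\[
O(1/\eta)\sum\bigl((\Delta v)^2+\gamma_K^2+m^2\bigr),
\]
summed over all blocks of the epoch, dummies included. The dummies and the
terms $m^2$ give $O(Kb)$. For the other blocks,
\begin{align*}
\sum(\Delta v)^2&\le\sum|\Delta(v^2)|\le\Lambda^2+2\sum\bigl(\Delta(v^2)\bigr)^+\\
&\le\Lambda^2+4\sum_ky_k\min(y_k,2K)\one[y_k\le2\Lambda],
\end{align*}
because $v$ can increase only if $y_{k-1}<\Lambda$. Also
$\gamma_K\le\min(y_k,2K)$. Now separate the cases $y_k\le\sqrt K$,
$y_k\in\mathcal B$ and $y_k>2\Lambda$, and use $K^{-1/2}\le\eps\eta$ and
$K/\Lambda\le\eps\eta$. The expected sum of $x$ over the new epoch is at most
\begin{align}
&\sum_jv(q_j)+(1+O(\eps))Kb\,\frac{w'+w''}2+O(Kb)\nonumber\\
&\qquad+O(K)\sum_ky_k\bigl(\eps+\eta^{-1}\one[y_k\in\mathcal B]\bigr).
\label{eq:epoch}
\end{align}

\textbf{Sum over all epochs.} For any function $\chi\ge0$, the mean over $o$ of
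$K\sum_k\chi(y_k)$ is at most $\sum_{j<U}\chi(q_j)$. By \eqref{eq:gap}, the
last line of \eqref{eq:epoch}, summed over epochs and with weights $A_i$ over
queues, has mean $O(\eps)\Phi$.

An index $k\ge k_*$ is one of the $k_e$ with probability at most
\[
\frac{\ln(k/(k-1))}{\ln(1+\eps)}\le\frac{1+O(\eps)}{\eps k}.
\]
The adjacent epochs then have at most $\eps k+1$ blocks each. So the second
terms of \eqref{eq:epoch} have expected sum at most
$(1+O(\eps))\sum_{k_*K\le j<U}w(q_j)$.

On the prefix, $x\le q$. Only the values $w(q_j)$ at the $O(\eps k_*K)$ prefix
indices $j\ge k_*K$ have now been counted twice. Each is at most
$q_{j'}+O(k_*K)$ for every $j'<k_*K$. They therefore add at most
$O(\eps)\sum_{j<U}q_j+O((k_*K)^2)$, and $(k_*K)^2\le U$. Hence \eqref{eq:goal}
holds in expectation, and so for some outcome.
\end{proof}

\subsection{The optimization algorithm}

Randomness was used only to prove that $\mathcal F$ contains a good sequence.
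Alg.~\ref{alg:main} examines all of $\mathcal F$ and is deterministic.

\begin{algorithm}
\caption{Globally near-optimal switching locations}\label{alg:main}
\begin{algorithmic}[1]
\STATE List the family $\mathcal F$ of Prop.~\ref{prop:family}.
\FORALL{route sequences in $\mathcal F$}
\STATE Minimize $\hat C$ by the linear program of Prop.~\ref{prop:lp}.
\ENDFOR
\STATE Let $s$ be the trajectory of a plan with least $\hat C$.
\STATE Track $s$ by a full-speed trajectory $\hat s$, as described below.
\STATE Return the switching locations $\theta$ of $\hat s$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
Fix $\sigma\in(0,1)$ and $\eps>0$. There is a deterministic algorithm, running
in time polynomial in $Q$, that computes for every instance of Problem P1 with
margin $\sigma$ a vector $\theta\in(0,L)^N$ such that
\[
J(\theta)\le(1+\eps)J^\star .
\]
\end{theorem}

\begin{proof}
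By Props.~\ref{prop:lp} and \ref{prop:family}, Alg.~\ref{alg:main} solves
polynomially many linear programs of polynomial size, and $s$ has
$C\le(1+O(\eps))C^\star$.

Let $1/\zeta\ge4$ be an integer. The trajectory $\hat s$ first moves to
$\zeta$. In each later time interval of length $\zeta$, it moves at full speed
toward the position of $s$ at the start of that interval, breaking ties
arbitrarily. The exception is that it always turns back at $\zeta$ and at
$1-\zeta$. By induction, $|\hat s-s|\le3\zeta$ at multiples of $\zeta$, and so
$|\hat s-s|\le5\zeta$ throughout. By \eqref{eq:refl}, $C$ changes by at most
$5\zeta T^2\sum_iB_i/r$. By \eqref{eq:lb}, this is at most $\eps C^\star$ for a
value of $1/\zeta$ polynomial in $Q$. Running the algorithm with $\eps$ reduced
by a factor depending on $\sigma$ proves the claim.
\end{proof}

\begin{remark}
The comparison is with all measurable controls. We neither assume nor prove
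that an exactly optimal control is bang-bang. The exponent of $Q$ is of tower
type in $1/\eps$, because of the choice of $K$ in \eqref{eq:gap}.
\end{remark}

\section{Computational Complexity}\label{sec:hard}

We now show that some loss of accuracy is unavoidable. The reduction uses
clusters of points that force the order of the visits, up to choices between
left and right. It also uses queues whose service is wasted if the agent passes
them too often. We return to the units of Section~\ref{sec:form}, and the
auxiliary notation is local to this section.

\begin{theorem}\label{thm:hard}
Problem P1 is strongly NP-hard, even for instances with margin $1/10$, points
$\alpha_i=(2i-1)L/(2M)$, equal rates $A_i$, and $B_i=1$. Unless
$\mathrm{P}=\mathrm{NP}$, no algorithm finds a $(1+\eps)$-optimal vector
$\theta$ for these instances in time polynomial in $Q$ and $1/\eps$.
\end{theorem}

\begin{proof}
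We reduce from the NP-complete problem \textsc{Set Splitting} \cite{GJ}. Given
nonempty sets $E_1,\dots,E_m\subset\{1,\dots,V\}$, it asks for a two-coloring
of the elements under which no $E_c$ is monochromatic. We first allow
coincident points and $A_i=0$.

\textbf{Layout.} The line is divided into consecutive zones
$-(m+1),\dots,m+1$. For $c=0,\dots,m$, the \emph{right gate} $c$ separates
zones $c$ and $c+1$, and the \emph{left gate} $c$ separates zones $-c$ and
$-(c+1)$. To element $j$ we associate the word
\[
1,b_{j1},\ 2,b_{j2},\ \dots,\ m,b_{jm},\ m+1,\ 0,
\]
where $b_{jc}=c+\one[j\in E_c]$. Its $2m+1$ positive letters are nondecreasing.
Let $z_1,\dots,z_G$ be a $0$ followed by all $V$ words. \emph{Class} $g$ has two
\emph{sites} of its own, one in zone $z_g$ and one in zone $-z_g$.

Put $n=2G+2m+1$, $T=2G+1$, $r=1/(800G^2nT)$ and $L=2nr$. Place the $2G$ sites
and the $2m+2$ gates at $0,2r,\dots,L$, in an order consistent with the zones.
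Their open sensing ranges are disjoint. Let
\[
N_0=V(m+1),\qquad N_c=V(m+1-c)+|E_c|-1
\]
for $c\ge1$. The \emph{allowance} of right gate $c$ is $2N_c$, and that of left
gate $c$ is $2N_c+1$.

There are two kinds of sampling points. Each site of class $g$ carries $G+1-g$
points with initial value $1$. In addition, each multiple of $r$ in $[0,L]$
carries $1/r$ \emph{background} points. Their initial value is $T$, except at a
gate, where it is $r$ times the allowance.

\textbf{The cost.} Let $U_k(t)$ be the sum, over the sites of classes
$1,\dots,k$, of the content of one point of the first kind. The points of the
first kind have total content $\sum_{k=1}^GU_k$. Each $U_k$ decreases at rate at
most $1$, so $U_k(t)\ge(2k-t)^+$.

The functions $p_i$ centered at the multiples of $r$ add up to $1$ on $[0,L]$.
So the total content of the background is its initial value, minus $t/r$, plus
the service $\Omega(t)$ offered so far to empty background queues. Only queues
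at gates can contribute to $\Omega$. Hence $TJ=C_0+\mathcal E$, where $C_0$ is
an explicit constant and
\[
\mathcal E=\int_0^T\Bigl(\Omega(t)
+\sum_{k=1}^G\bigl[U_k(t)-(2k-t)^+\bigr]\Bigr)dt .
\]
All terms are nonnegative. Crossing the sensing range of a gate offers each of
its points service at least $r$, with equality at full speed.

\textbf{A splitting gives $\mathcal E\le1/200$.} Visit the classes in order,
moving at full speed and stopping for one time unit at each site. Within the
word of $j$, begin each positive class after the first on the side where the
previous class ended. The agent then makes $2m+2$ excursions from zone $0$, on
alternating sides, with depths
\begin{equation}\label{eq:depths}
1,b_{j1},\ \dots,\ m,b_{jm},\ m+1,m+1 .
\end{equation}
Let the color of $j$ decide the side of the even-numbered excursions. On either
side, $N_0$ excursions pass gate $0$. For $c\ge1$, the number that pass gate $c$
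is
\begin{equation}\label{eq:count}
V(m+1-c)+\#\{j\in E_c:\ j\text{ has this side's color}\}.
\end{equation}
This is at most $N_c$. The initial trip to zone $0$ crosses each left gate once
more. Thus no allowance is exceeded, and $\Omega=0$. The total travel time is at
most $2GL$, so $U_k(t)\le(2k-t)^++2GL$. Hence $\mathcal E\le2G^2LT=1/200$.

\textbf{$\mathcal E<1/50$ gives a splitting.} No gate is crossed more often
than its allowance by time $2G$, since otherwise $\Omega\ge1$ on $[2G,T]$. Also
$U_k(2k)<1/5$ for every $k$, since otherwise $U_k$ contributes at least $1/50$
after time $2k$. So by time $2g-2$, all but less than $1/5$ of the available
service has gone to the sites of earlier classes. Both sites of class $g$
therefore have content above $4/5$ at time $2g-2$, and below $1/5$ at time $2g$.
For each of them, select a visit: a time in $(2g-2,2g)$ at which the agent is at
distance less than $r$ from it.

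Consider the visits for the positive letters of the word of $j$. They lie
between two visits to zone $0$. Divide them, in time order, into maximal groups
on the same side, and call these excursions. The side changes within each of
the $2m+1$ classes, so there are at least $2m+2$ excursions. An excursion whose
farthest visit is in zone $\pm d$ crosses gates $0,\dots,d-1$ on its side
twice, and different excursions give different crossings. The initial trip uses
one crossing of each left gate. The two gates $0$ thus permit only
$2N_0=V(2m+2)$ excursions in all.

It follows that every word has exactly $2m+2$ excursions, so the side never
changes between consecutive positive classes. The depths are then those in
\eqref{eq:depths}. Color $j$ by the side of its even-numbered excursions. The
allowances bound \eqref{eq:count} by $N_c$ on both sides, so no $E_c$ is
monochromatic.

\textbf{Evenly spaced points.} Let $M_0$ be the number of points used so far.
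Take $M=4000nM_0^2T^2$ points $\alpha_i=(2i-1)L/(2M)$, all with rate
$A=1/(2000MT^2)$. Assign each old point, with its initial value, to a distinct
new point within distance $M_0L/M$. Give the other points initial value $0$. By
\eqref{eq:refl}, for every trajectory, $TJ$ changes by at most
\[
T^2\bigl(M_0^2L/(Mr)+MA\bigr)=1/1000 .
\]
So $TJ^\star\le C_0+0.006$ if a splitting exists, and $TJ^\star\ge C_0+0.019$
otherwise. Since $\rho\le MA$, Remark~\ref{rem:even} gives margin $1/10$.
Finally, $Q$ and $C_0$ are polynomial in $V$ and $m$, and $TJ(\theta)$ can be
evaluated to within $0.001$ in polynomial time. An inverse polynomial $\eps$
therefore separates the two cases.
\end{proof}

\section{Extensions}\label{sec:ext}

The load assumption (A2) is used only for the case $T>2H$ of
Prop.~\ref{prop:sens}. If $T\le L/\sigma$, that case does not occur once
$\eps\le\sigma$. For such horizons, Theorem~\ref{thm:ptas} holds under (A1)
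alone, at every load.

Positive weights on the queues in \eqref{eq:P1} can be absorbed into $A_i$,
$B_i$ and $R_i(0)$, which leaves $\rho$ unchanged. Theorem~\ref{thm:ptas}
therefore covers weighted objectives whenever the rescaled instance has margin
$\sigma$.

\section{Conclusions}\label{sec:concl}

For one agent on a line, under fixed spread and load margins, switching
locations within any fixed factor $1+\eps$ of the global optimum can be computed
in time polynomial in the number of points and the magnitude of the data. Under
the same margins, exact optimization is strongly NP-hard. Our scheme does not
cover long horizons at loads that violate (A2), growth concentrated in a small
part of the mission space, or several agents. It also remains open whether the
degree of the polynomial can be made independent of $\eps$.

\end{document}
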